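# Adaptive Neural Tracking Through an Unknown Sensor: A Self-Calibration Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive neural controllers learn from a measured tracking error, so their accuracy is normally limited by that of the sensor. This paper gives conditions under which that limit disappears. We consider smooth plants $g(y)y^{(n)}=f(y,\dots,y^{(n-1)})+u$, sampled at a fixed rate through an unknown nonlinear function of the state. Plant and sensor belong to a known, possibly nonparametric, $\sigma$-compact class. A network fed by the desired trajectory is combined with a vanishing probe in two settings. In the first, the plant has exponentially fading memory and is observable along the reference from a noisy sensor. In the second, the plant may be unstable, but has known bounds, has a positive definite gain, and is non-resonant along the reference; the sensor is a noise-free injective immersion with bounded calibration error, and the sampling period is short. In both settings, the true velocity error tends to zero if the gain is a known constant. If the reference regularly crosses a home position marked by switches, the whole state error tends to zero for a known gain $g(y)$, and for mechanical systems whose inertia matrix is known only at home. Finally, for scalar plants with unknown gain and exact state samples at a short period, exact tracking is possible if and only if the sampled reference accumulates at every point of its limiting range. Training is by exhaustive search, and no convergence rate is claimed.

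**Keywords:** adaptive neural control, desired approximation, unknown sensor, self-calibration, state-dependent gain, sampled-data control.

## 1. Introduction

Adaptive neural control represents the unknown nonlinearities of a plant by networks and trains them on the tracking error [1, 2]. State-dependent input gains can be accommodated by integral Lyapunov functions [3]. In the desired compensation strategy [4, 5], the regressor is evaluated on the desired trajectory rather than the measured one. Chen and Li [6] applied this strategy to networks, and Sun and Zou [7] developed it under the name of desired approximation (DA). Besides fixing the compact set on which the network works, [7] aims to keep measurement errors out of the learning, to handle an unknown state-dependent gain, and to suit the adaptation to a sampling period.

DA alone does not achieve the first aim. The measured state still enters the error that drives the adaptation, so a miscalibrated sensor teaches the network to track the wrong signal. This may appear unavoidable. Robust linear regulation requires the error to be readable from the measurements [8], and recent model-free designs also regulate the measured output [9].

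Unknown sensors have been treated under additional structure. Adaptive inverses compensate parametrized sensor nonlinearities on linear plants [10]. Nonlinear plants can be stabilized despite an unknown measurement sensitivity [11]. Near-optimal regulators can be learned from nonlinear observations of linear dynamics [12], and closed-loop self-calibration has been studied for an unknown sensor pose [13]. Realization theory determines a minimal system, up to coordinates, from its complete input–output map [14, 15], and mechanical structure can be recognized without reference to coordinates [16]. A controller that must converge, however, cannot explore the complete input–output map. Between samples, tracking has been studied for known linear plants [17], and identification for autonomous nonlinear systems [18]. We know of no earlier result on exact tracking of an unmeasured output when both the dynamics and the sensor are nonparametric unknowns.

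In this paper the error is inferred rather than measured. Small probes reveal the linearization of the plant along its present motion, whichever observable sensor is used. By time invariance, the velocity solves that linearization, forced by the derivative of the known input. The design borrows diminishing excitation from [19], and search among candidate controllers or consistent models from [20, 21]. The gain is allowed to depend on the output, but not on its derivatives.

The paper makes three contributions.

1) Self-calibrating DA controllers are constructed for observable fading-memory plants with noisy sensors (Theorem 1). They are also constructed for possibly unstable, non-resonant plants with known bounds, noise-free injective sensors of bounded calibration error, and short sampling periods (Theorem 2). A known constant gain then gives exact velocity tracking. A known gain $g(y)$ gives exact state tracking if the reference regularly crosses a marked home position (Corollary 1).

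2) In the same settings, and with the same home position, exact tracking is proved for mechanical systems in which the inertia matrix, the viscous friction, the position-dependent forces and the sensor are all unknown. Only the inertia at home must be known (Theorem 3).

3) For scalar plants with exact state samples at a short fixed period, a necessary and sufficient condition for exact tracking under an unknown gain is obtained (Theorem 4).

## 2. Preliminaries: Measured Error Versus Inferred Error

Consider a bounded motion, under a Lipschitz input, of the scalar system

$$\dot y=f(y)+u,\qquad z=h(y(T)),$$

where $\sup f'<0$ and $h'\ne0$. The sensitivity of $z$ to an input impulse at time $t<T$ is

$$\rho(t)=h'(y(T))\exp\int_t^Tf'(y(s))\,ds .$$

Since $\ddot y=f'(y)\dot y+\dot u$, the derivative of $\rho\dot y$ is $\rho\dot u$. Hence

$$\dot y(t)=\frac1{\rho(t)}\int_{-\infty}^t\rho(s)\dot u(s)\,ds. \tag{1}$$

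Three comments guide the design.

i) The right-hand side of (1) contains only the input and a sensitivity that can be measured. Neither $f$ nor $h$ must be known, and $t$ need not be a measurement instant.

ii) The unit of length comes from the input gain. For $g(y)\dot y=f(y)+u$, the same calculation returns $g(y)\dot y$. The origin of $y$ is not determined.

iii) The sensitivity must be learned along a reference that need not repeat, using probes that die out.

Write $J\psi=(\psi,\dot\psi,\dots,\psi^{(n-1)})$. The first lemma removes the sensor from the problem in any order $n$. It is a low-regularity form of the uniqueness of phase-variable realizations (cf. [22]).

**Lemma 1.** *Let $A=\sum_{i\le n}A_i(t)\partial_t^i$ and $B=\sum_{i\le n}B_i(t)\partial_t^i$ have continuous $m\times m$ coefficients on $[0,\tau]$. Let $A_n$ be invertible and $U=A_n^{-1}B_n\in C^n$. Suppose that, for every $\phi\in C_c^\infty((0,\tau),\mathbb R^m)$, the solution of $A\psi=B\phi$ with $J\psi(0)=0$ satisfies $J\psi(\tau)=0$. Then $B=A\circ U$.*

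**Proof.** Write $B-A\circ U=\sum_{i<n}c_i\partial_t^i$, with continuous $c_i$. The function $\chi=\psi-U\phi$ solves $A\chi=\sum c_i\phi^{(i)}$. By uniqueness, it vanishes to the left and to the right of the support of $\phi$.

Suppose that $d<n$ is the largest index with $c_d\not\equiv0$. Choose $t^*\in(0,\tau)$ and a vector $a$ with $c_d(t^*)a\ne0$. Take $\phi(t)=a\beta((t-t^*)/\varepsilon)$, where $\beta\in C_c^\infty(0,1)$ has integral one. Then $\chi_\varepsilon(s)=\varepsilon^{d-n}\chi(t^*+\varepsilon s)$ satisfies

$$\sum_{i\le n}\varepsilon^{n-i}A_i\chi_\varepsilon^{(i)}=\sum_{i\le d}\varepsilon^{d-i}c_ia\beta^{(i)},\qquad J\chi_\varepsilon(0)=J\chi_\varepsilon(1)=0,$$

with coefficients evaluated at $t^*+\varepsilon s$. As $\varepsilon\to0$, continuous dependence gives $J\chi_\varepsilon\to J\chi_0$ on $[0,1]$, where $A_n(t^*)\chi_0^{(n)}=c_d(t^*)a\beta^{(d)}$. Integrating $d+1$ times gives $A_n(t^*)\chi_0^{(n-d-1)}(1)=c_d(t^*)a\neq0$. This contradicts $J\chi_0(1)=0$. ∎

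The second lemma provides a convergent training rule.

**Lemma 2.** *Let $\Theta_1,\Theta_2,\dots$ be compact subsets of a metric space. At stage $j$, let compact sets $V_{s,j}\subset\Theta_s$, $s\ge1$, be given, not all empty, with $V_{s,j+1}\subset V_{s,j}$. Suppose that for some $s$ every $V_{s,j}$ is nonempty. Then $\theta_j\in V_{s_j,j}$ can be selected from the stage-$j$ sets so that $s_j$ is eventually a constant $\hat s$ and $\theta_j$ converges to a point of $\bigcap_jV_{\hat s,j}$.*

**Proof.** Let $s_j$ be the least $s$ with $V_{s,j}\neq\emptyset$. This sequence is nondecreasing and bounded.

For each $s$ and $i$, fix a finite ordered cover of $\Theta_s$ by closed balls of radius $2^{-i}$. At stage $j$, let $B_i$ be the first ball of the $i$th cover of $\Theta_{s_j}$ that meets $V_{s_j,j}\cap B_1\cap\dots\cap B_{i-1}$. These balls determine one point $\theta_j\in V_{s_j,j}$.

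Once $s_j$ is constant, the index of $B_1$ is nondecreasing in $j$, hence eventually constant. The same then holds for $B_2$, and so on. Thus $\theta_j$ is a Cauchy sequence, and its limit lies in every $V_{\hat s,j}$. ∎

## 3. Adaptive Neural Control Using an Unknown Sensor

Consider the system

$$g(y)y^{(n)}=f(x)+u,\qquad z_k=h(x(t_k))+\nu_k,\qquad t_k=k\tau, \tag{2}$$

where $y,u\in\mathbb R^m$, $x=Jy$ and $z_k\in\mathbb R^p$. Here $f,h\in C^2$, $g\in C^{n+1}$ takes invertible matrix values, and $\nu_k$ is sensor noise. The input may vary between sampling instants.

A *plant* is a quadruple $\theta=(f,g,h,x_0)$, where $x_0$ is the initial state. Plants converge when their initial states converge and their functions converge in $C^1$ on bounded sets. We write $x^\theta=Jy^\theta$ and $z_k^\theta$ for the state and noise-free readings that $\theta$ produces under the input actually applied.

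**Assumption 1.** The reference $y_d\in C^{n+1}$ is known in advance. It is bounded together with its first $n+1$ derivatives.

**Assumption 2.** The true plant $\theta^*$ belongs to a known class $\Theta=\bigcup_s\Theta_s$, where $\Theta_1\subset\Theta_2\subset\cdots$ are nonempty and compact.

Put $x_d=Jy_d$ and $E[y]=g(y)y^{(n)}-f(Jy)$. The desired input of a plant $\theta$ is $u_\theta=E[y_d]$. Its linearization along a motion $y$ is

$$L\psi=g(y)\psi^{(n)}+(Dg(y)\psi)y^{(n)}-Df(Jy)J\psi .$$

### 3.1. Limiting trajectories

A *limiting reference* is a function $r$ on $\mathbb R$ that is a locally uniform limit, with $n$ derivatives, of translates $y_d(t_k+\cdot)$ along a sequence $k\to\infty$. The limiting references form a compact set that is invariant under shifts by $\pm\tau$.

With $L$ taken along each limiting reference $r$, call a plant

- *observable* if $L\psi=0$ and $Dh(Jr(t_i))J\psi(t_i)=0$ for all $i\ge1$ imply $\psi=0$;
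- *non-resonant* if $L\psi=0$ has no nonzero solution with $J\psi$ bounded on $\mathbb R$.

**Remark 1.** For a periodic reference, non-resonance means that no Floquet multiplier has modulus one.

Both properties are open. Indeed, along a convergent sequence of violating plants, normalize the violating solutions by $|J\psi(0)|=1$. For resonance, shift first so that also $\sup_k|J\psi(t_k)|\le2$. A subsequence converges to a violating solution for the limit plant. Open subsets of compact metric spaces are $\sigma$-compact. So if the true plant has either property, the plants without it can be deleted from $\Theta$ without losing Assumption 2.

Suppose that a closed loop has bounded $x$ and satisfies $u-u_{\hat\theta}\to0$ for some $\hat\theta\in\Theta$. Hats will mark the objects belonging to $\hat\theta$. By the Arzelà–Ascoli theorem, every sequence $k\to\infty$ has a subsequence along which the translates of $(y,y_d)$ converge locally uniformly, with $n$ derivatives, to a *limiting pair* $(\bar y,r)$. This pair satisfies

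$$E[\bar y]=\hat E[r]=:\bar u\quad\text{on }\mathbb R, \tag{3}$$

and $\bar u$ is bounded and Lipschitz. Let $L$ and $\hat L$ be the linearizations of $\theta^*$ along $\bar y$ and of $\hat\theta$ along $r$.

For small $q\in C([0,\tau],\mathbb R^m)$, extended by zero, let $Z_i(q)$ be the noise-free reading at $t_i$ of the true plant started from $J\bar y(0)$ under the input $\bar u+q$. Define $\hat Z_i(q)$ likewise for $\hat\theta$ started from $Jr(0)$. Both maps are $C^2$ near $q=0$.

Call the closed loop *self-calibrating* if it has the two properties just supposed and, for every limiting pair, there is a set $I$ of positive integers such that:

**(M1)** $Z_i-\hat Z_i$ and its first two derivatives vanish at $q=0$ for all $i\in I$;

**(M2)** $\hat L\psi=0$ and $D\hat h(Jr(t_i))J\psi(t_i)=0$ for all $i\in I$ imply $\psi=0$.

**Lemma 3.** *For a limiting pair of a self-calibrating loop, put*

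$$R=\hat g(r)^{-1}g(\bar y),\qquad \eta=R\dot{\bar y}-\dot r .$$

*Then $L=\hat L\circ R$ and $\hat L\eta=0$ on $\mathbb R$. If $\hat\theta$ is non-resonant, then $\eta=0$ for every limiting pair, and*

$$g(y(t))\dot y(t)-\hat g(y_d(t))\dot y_d(t)\to0 . \tag{4}$$

**Proof.** Let $\psi$ solve $\hat L\psi=q$ with $J\psi(0)=0$. Then $\hat Z_i'(0)q=D\hat h(Jr(t_i))J\psi(t_i)$. Since $q$ vanishes after $\tau$, (M2) gives

$$\hat Z_i'(0)q=0\ \text{ for all }i\in I\quad\Longrightarrow\quad J\psi(\tau)=0. \tag{5}$$

Take $q=L\phi$ with $\phi\in C_c^\infty((0,\tau),\mathbb R^m)$. The first variation of the true motion is $\phi$, so $Z_i'(0)q=0$. By (M1), (5) and Lemma 1, $L=\hat L\circ R$ on $[0,\tau]$. Shifts of limiting pairs by multiples of $\tau$ are limiting pairs, so the identity holds on $\mathbb R$.

Both $\bar y^{(n)}$ and $r^{(n)}$ are Lipschitz. Differentiating (3) gives $L\dot{\bar y}=\hat L\dot r$ almost everywhere, and hence $\hat L\eta=0$. Moreover, $J\eta$ is bounded, because $\bar y$ and $r$ are bounded with $n$ derivatives. Non-resonance gives $\eta=0$. If (4) failed along a sequence of times, the preceding sampling instants would yield a limiting pair with $\eta\ne0$. ∎

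### 3.2. Desired approximation and the probing schedule

Let $\Omega_d$ be a compact set containing all values of $(x_d,y_d^{(n)})$. Given the $j$th model $\theta_j$, choose a network with continuous basis vector $S_j$,

$$\hat u_j=\hat W_j^TS_j(x_d,y_d^{(n)}), \tag{6}$$

that approximates the function defining $u_{\theta_j}$ within $2^{-j}$ on $\Omega_d$. Any universal approximating family will do.

Fix a sequence $p_1,p_2,\dots$ that is dense in the unit ball of $C([0,\tau],\mathbb R^m)$. At time $t_k$, for each *level* $1\le\ell\le\sqrt k$, the controller forms a *window* $w_k^\ell$ describing its present situation. The windows, the trial lengths $N_\ell$ and the trial counts $M_a$ are specified in Sections 3.3 and 3.4. Windows are compared in the supremum norm, after shifting $t_k$ to zero. The probe is scheduled as follows.

i) Each level keeps a list of centers. The *cell* of $w_k^\ell$ is the first listed center within $8^{-\ell}$ of it. If there is none, $w_k^\ell$ is appended as a new center.

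ii) A cell of level $\ell$ has $\ell$ *tasks*, one for each probe $2^{-\ell}p_1,\dots,2^{-\ell}p_\ell$. Tasks are numbered $a=1,2,\dots$ in order of creation. Task $a$ is finished after $M_a$ completed trials.

iii) A *trial* started at $t_k$ applies its probe on $[t_k,t_{k+1})$ and no probe afterwards. It is completed at $t_{k+N_\ell}$.

iv) At $t_k$, the controller first closes any trial ending then and performs any model update. It then finds the lowest level $\ell$, if any, at which the present cell has an unfinished task. Unless a trial of level at most $\ell$ is running, it abandons any running trial and starts a trial of the first such task.

**Lemma 4.** *Suppose that the windows of each level lie in a precompact set. Then the probe tends to zero. Moreover, for each $\ell$, all tasks of the cell of $w_k^\ell$ are finished for every sufficiently large $k$.*

**Proof.** The centers of level $\ell$ are $8^{-\ell}$-separated, so that level has finitely many tasks. A trial is either completed or abandoned when a trial of lower level starts. By induction, finitely many trials start at each level. Hence the probe tends to zero. After the last trial of level at most $\ell$ has ended, an unfinished task in the present level-$\ell$ cell would start another such trial, which is impossible. ∎

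### 3.3. DA-based control with a noisy sensor

**Assumption 3.** Every plant in $\Theta$ is observable and has exponentially fading memory. The latter means that, for every $b>0$, there are $c,\lambda>0$, depending on the plant, with the following property. Any two motions whose initial states and inputs are bounded by $b$ exist for all $t\ge0$, are bounded by $c$, and satisfy

$$|x(t)-x'(t)|\le ce^{-\lambda t}+c\sup_{[0,t)}|u-u'| . \tag{7}$$

**Assumption 4.** The noise is a martingale difference sequence for a filtration $(\mathcal F_k)$ containing the controller's information at $t_k$. For some unknown $\sigma$, $\mathbb E[|\nu_k|^2\mid\mathcal F_{k-1}]\le\sigma^2$.

**Remark 2.** Inequality (7) is a standard property of contracting systems [23]. For example, Assumptions 2 and 3 accommodate all scalar plants $\dot y=f(y)+u$ with $\sup f'<0$, $h'\ne0$, and $f,h$ having bounded derivatives of orders one to three. No bound needs to be known, and $\tau$ is arbitrary. The sensor may even be a single bit $z_k=\operatorname{sgn}(y(t_k)-\epsilon_k)$, with independent Gaussian $\epsilon_k$ of unknown common mean and positive variance. In that case $h$ is the conditional mean of the bit.

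The control is the current network (6) plus the scheduled probe, starting from any $\theta_0\in\Theta_1$. The window $w_k^\ell$ consists of the applied input on $[t_k-\ell^2\tau,t_k)$, followed by the current network output on $[t_k,t_k+\ell\tau)$. For a task $a$ of level $\ell$, set

$$N_\ell=\ell,\qquad M_a=a^2\ell\,64^\ell .$$

The model is updated only when a task is finished. Suppose that $a$ is the $j$th finished task, and let $\mathcal K_a$ be the set of starting indices of its completed trials. Define

$$\mathcal C_j=\Big\{\theta\in\Theta:\ \Big|\frac1{M_a}\sum_{k\in\mathcal K_a}(z_{k+i}-z_{k+i}^\theta)\Big|\le8^{-\ell},\quad 1\le i\le\ell\Big\}. \tag{8}$$

Select $\theta_j$ by Lemma 2 with $V_{s,j}=\Theta_s\cap\mathcal C_s\cap\dots\cap\mathcal C_j$, where $V_{s,j}=\Theta_s$ for $s>j$. These sets are compact by continuous dependence of solutions.

**Theorem 1.** *Under Assumptions 1–4, for every $\tau>0$, the following hold almost surely. The state and input are bounded, the probe tends to zero, the models converge to a non-resonant $\hat\theta\in\Theta$, and the loop is self-calibrating. In particular, (4) holds.*

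**Proof.** *Step 1: the true plant violates finitely many constraints.* Readings affect the schedule only through model updates, and no update occurs during a trial. Hence the event $k\in\mathcal K_a$ is determined at $t_k$. With $\ell_a$ the level of task $a$, the sums

$$X_{a,i}=\sum_k\mathbf 1\{k\in\mathcal K_a,\ i\le\ell_a\}\,\frac{8^{\ell_a}}{M_a}\,\nu_{k+i},\qquad i\ge1,$$

are martingale transforms. Orthogonality and the choice of $M_a$ give $\sum_i\mathbb E|X_{a,i}|^2\le\sigma^2/a^2$. The probability that task $a$ is finished and its constraint excludes $\theta^*$ is therefore at most $\sigma^2/a^2$. By the Borel–Cantelli lemma, this happens finitely often.

*Step 2: convergence.* Either there are finitely many updates, or Lemma 2 makes the models converge. In both cases, the networks form a bounded equicontinuous family on $\Omega_d$. The probes form a precompact set. By Assumption 1, the windows of each level are precompact.

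Lemma 4 now shows that the probe tends to zero and that infinitely many tasks are finished. Thus $\theta_j\to\hat\theta$, where $\hat\theta$ satisfies all but finitely many constraints, and $u-u_{\hat\theta}\to0$. By Assumption 3, $x$ and $\hat x=x^{\hat\theta}$ are bounded. Since $x_d$ is a motion of the dynamics of $\hat\theta$ under $u_{\hat\theta}$, (7) gives

$$\hat x-x_d\to0 . \tag{9}$$

*Step 3: matching.* Fix a limiting pair, an index $i\ge1$, and a member $p$ of the dense sequence. Let $\ell$ be large. Choose $k$ so far along the sequence defining the pair that all tasks of the cell of $w_k^\ell$ are finished, and that $x(t_k)$, $\hat x(t_k)$ and the future part of $w_k^\ell$ are within $8^{-\ell}$ of $J\bar y(0)$, $Jr(0)$ and $\bar u$, respectively.

Consider a completed trial of this cell with probe $2^{-\ell}p$, started at $t_{k'}$. The windows at $k$ and $k'$ differ by at most $2\cdot8^{-\ell}$. Applying (7) over their past parts gives

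$$|x(t_{k'})-x(t_k)|+|\hat x(t_{k'})-\hat x(t_k)|=O(e^{-\lambda\tau\ell^2}+8^{-\ell})=O(8^{-\ell}). \tag{10}$$

The input during the trial is within $3\cdot8^{-\ell}$ of $\bar u+2^{-\ell}p$. Local Lipschitz dependence over the fixed horizon $i\tau$ gives

$$z_{k'+i}^{\theta^*}=Z_i(2^{-\ell}p)+O(8^{-\ell}),\qquad z_{k'+i}^{\hat\theta}=\hat Z_i(2^{-\ell}p)+O(8^{-\ell}),$$

with constants independent of $\ell$ and $k'$. For large $\ell$, both $\theta^*$ and $\hat\theta$ satisfy (8) for this task. Averaging over its trials yields

$$(Z_i-\hat Z_i)(2^{-\ell}p)=O(8^{-\ell}). \tag{11}$$

By Taylor's formula, the terms of orders zero, one and two in the direction $p$ vanish. Density and polarization give (M1) for all $i\ge1$. Observability of $\hat\theta$ is (M2).

*Step 4: non-resonance.* Perturb the input of the motion $r$ of $\hat\theta$ by $\varepsilon q$, with $q$ continuous and compactly supported. Apply (7) from an arbitrarily early time, divide by $\varepsilon$, and let $\varepsilon\to0$. The causal solution of $\hat L\psi=q$ then satisfies $|J\psi|\le c\sup|q|$, with $c$ independent of $q$.

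Let $\hat L\chi=0$ with $J\chi$ bounded. Take $\psi(t)=\beta(t/T)\chi(t)$, where $\beta$ is smooth, compactly supported and equal to one near zero. Then $\hat L\psi=O(1/T)$ uniformly. Letting $T\to\infty$ gives $J\chi(0)=0$. Thus $\hat\theta$ is non-resonant, and Lemma 3 gives (4). ∎

### 3.4. DA-based control of possibly unstable plants

Without fading memory, the unknown sensor must also be used for feedback. Assumptions 3 and 4 are replaced by the following one.

**Assumption 5.** There is no noise, and there is a known $b\ge1$ such that:

i) every plant in $\Theta$ has $|x_0|\le b$ and a symmetric gain with $b^{-1}I\le g\le bI$;

ii) $f$, $Df$ and $Dg$ are bounded on each bounded set, uniformly over $\Theta$;

iii) every sensor is injective with injective derivative, and $h(x)=\tilde h(\tilde x)$ implies $|x-\tilde x|\le b$ for any two sensors $h,\tilde h$ of the class.

**Remark 3.** Condition iii) says that a reading locates the state to within $b$. The bound $b$ may be much larger than the reference itself.

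Let $\mathcal C_k$ be the set of plants in $\Theta$ that reproduce $z_0,\dots,z_k$ exactly. At every $t_k$, select $\theta_k$ by Lemma 2 with $V_{s,k}=\Theta_s\cap\mathcal C_k$, and put $\xi_k=x^{\theta_k}(t_k)$. Let $\Lambda=[\lambda_1I,\dots,\lambda_{n-1}I,I]$, where $s^{n-1}+\lambda_{n-1}s^{n-2}+\dots+\lambda_1$ is Hurwitz. On $[t_k,t_{k+1})$ apply

$$u=\hat u_k-\kappa\Lambda\big(\xi_k-x_d(t_k)\big)+q, \tag{12}$$

where $q$ is the scheduled probe. At every level, the window consists of $z_k$ and the input (12) without $q$. Set $N_\ell=M_a=1$.

**Theorem 2.** *Under Assumptions 1, 2 and 5, there are $\kappa,\tau_0>0$, depending only on $\Lambda$ and the bounds in Assumptions 1 and 5, such that the following hold for $0<\tau\le\tau_0$. The state and input are bounded, the probe tends to zero, the models converge to some $\hat\theta\in\Theta$, and the loop is self-calibrating with $I=\{1\}$. If the plants in $\Theta$ are non-resonant, then (4) holds.*

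**Proof.** *Step 1: boundedness.* For $\theta\in\mathcal C_k$, put $e=x^\theta-x_d$ and $e_f=\Lambda e$. By the Hurwitz property, there is a closed ball $X$, independent of $\theta$, whose interior contains $x^\theta$ as long as

$$|e_f|\le\max\{|e_f(0)|,\ b^3|\Lambda|+1\}. \tag{13}$$

For $i\le k$, Assumption 5 gives $|\xi_i-x^\theta(t_i)|\le b$. So on $[t_i,t_{i+1})$, while $x^\theta\in X$,

$$\dot e_f=-\kappa g^{-1}e_f(t_i)+\omega,\qquad|\omega|\le\kappa b^2|\Lambda|+c_X,$$

with $c_X$ independent of $\theta$, $\kappa$ and $\tau$. Take $\tau_0=1/(\kappa b)$. The symmetric matrix $I-\kappa\int_{t_i}^tg^{-1}$ has norm at most $1-\kappa(t-t_i)/b$. Therefore

$$|e_f(t)|\le\Big(1-\frac{\kappa(t-t_i)}b\Big)|e_f(t_i)|+(t-t_i)\sup_{[t_i,t)}|\omega| . \tag{14}$$

For $\kappa\ge bc_X$, this preserves (13). Thus every $\theta\in\mathcal C_k$ has a motion that stays in $X$ on $[0,t_{k+1}]$. By induction and continuous dependence, each $\Theta_s\cap\mathcal C_k$ is compact. The true plant lies in every $\mathcal C_k$, so $x$ and $u$ are bounded. Lemma 2 gives $\theta_k\to\hat\theta\in\bigcap_k\mathcal C_k$.

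*Step 2: convergence.* The windows are precompact, so Lemma 4 applies and $q\to0$. Put $\hat x=x^{\hat\theta}$. We have $h_{\theta_k}(\xi_k)=z_k=\hat h(\hat x(t_k))$. Uniform convergence on $X$ and injectivity of $\hat h$ give $\xi_k-\hat x(t_k)\to0$.

For $\theta=\hat\theta$, the bound on $\omega$ therefore improves to $|\omega|\le c_1|e|+o(1)$, with $c_1$ independent of $\kappa$ and $\tau$. By (14) and the Hurwitz property,

$$\limsup|e|\le c_2\limsup|e_f|\le\frac{c_1c_2b}{\kappa}\limsup|e| ,$$

where $c_2$ depends only on $\Lambda$. Choose also $\kappa>c_1c_2b$. Then (9) holds, and $u-u_{\hat\theta}\to0$.

*Step 3: matching.* An injective $C^1$ map with injective derivative has a Lipschitz inverse on the image of a compact set. Both $\theta^*$ and $\hat\theta$ reproduce all readings, so (10) holds for any two windows in the same cell. Step 3 of Theorem 1, with $i=1$ and no averaging, gives (11) and hence (M1). Injectivity of $D\hat h$ gives (M2). The last assertion follows from Lemma 3. ∎

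An unknown sensor cannot locate the origin of $y$, since translating $f,g,h$ and $x_0$ together changes no reading. Fixed switches supply this information.

**Assumption 6.** The signs of the components of $y(t)$ are reported to the controller. There are $T,\gamma>0$ such that every time interval of length $T$ contains an instant at which $y_d=0$ and every component of $\dot y_d$ has modulus at least $\gamma$.

Under Assumption 6, add to each constraint set the closed condition $y_i^\theta(t)\operatorname{sgn}y_i(t)\ge0$, for all components and all past times. The true plant satisfies it, so both proofs are unchanged. By (9), every limiting pair satisfies $\bar y_ir_i\ge0$. All components of $r$ change sign at some common instant $t^*$. Therefore

$$\bar y(t^*)=r(t^*)=0 . \tag{15}$$

From now on, statements in the setting of Theorem 1 hold almost surely.

**Corollary 1.** *Assume the hypotheses of Theorem 1, or those of Theorem 2 with non-resonance. Suppose that all plants in $\Theta$ have the same gain $g$.*

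*i) If $g$ is constant, then $y^{(i)}-y_d^{(i)}\to0$ for $1\le i\le n$.*

*ii) If Assumption 6 holds, then $x-x_d\to0$, whether or not $g$ is constant.*

**Proof.** By Lemma 3, every limiting pair satisfies $\dot{\bar y}=g(\bar y)^{-1}g(r)\dot r$. For constant $g$, this says $\dot{\bar y}=\dot r$, which gives i). In general, $r$ solves the same differential equation as $\bar y$. By (15) and uniqueness, $\bar y=r$, which gives ii). ∎

**Remark 4.** Observability cannot be omitted. Started from rest, the stable plants $\ddot y+(1+a)\dot y+ay=u$ with sensors $h=\dot y+ay$ give the same readings for $a=2$ and $a=3$. They therefore receive the same input, and $\ddot y+a\dot y$ is the same for both. Conclusion i) can hold for both only if $\dot y_d\to0$.

## 4. DA-based Adaptive Neural Control with an Unknown State-Dependent Gain

If $f$, $g$ and $h$ are all unrestricted, a change of the coordinate $y$ produces another plant of the form (2) with the same readings. Exact tracking then requires further information. This section considers two sources of it: mechanical structure and a calibrated sensor.

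Call a plant *mechanical* if $n=2$, $g$ is symmetric positive definite, and

$$E[y]=g(y)\ddot y+\Gamma(y,\dot y)\dot y+F(y)\dot y+P(y).$$

Here $F$ and $P$ are arbitrary $C^2$ functions, and $\Gamma$ is the Coriolis matrix formed from the Christoffel symbols of $g$. Thus $\Gamma(y,a_1)a_2$ is symmetric and bilinear in $a_1,a_2$, and

$$Dg(y)a=\Gamma(y,a)+\Gamma(y,a)^T . \tag{16}$$

**Theorem 3.** *Assume the hypotheses of Theorem 1, or those of Theorem 2 with non-resonance, together with Assumption 6. Suppose that all plants in $\Theta$ are mechanical and have the same value of $g(0)$. Then $x-x_d\to0$.*

**Proof.** Fix a limiting pair. Take $\phi_1,\phi_2\in C_c^\infty((0,\tau),\mathbb R^m)$ and put $q_j=L\phi_j$. By Lemma 3, the first variations of the two motions are $\phi_j$ and $R\phi_j$. Let

$$Q=E''[\phi_1,\phi_2],\qquad\hat Q=\hat E''[R\phi_1,R\phi_2],$$

where the second variations are taken at $\bar y$ and $r$, respectively.

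The mixed second variation $\zeta$ of the true motion solves $L\zeta=-Q$ with zero initial data. The first variations vanish near all sampling instants, so the Hessian of $h$ does not contribute to the readings. The same holds for $\hat\theta$. Hence

$$Z_i''(0)[q_1,q_2]=-Z_i'(0)Q,\qquad\hat Z_i''(0)[q_1,q_2]=-\hat Z_i'(0)\hat Q .$$

By (M1), $\hat Z_i'(0)(Q-\hat Q)=0$ for all $i\in I$.

For fixed $\phi_2$, the map $\phi_1\mapsto Q-\hat Q$ is a differential operator of order at most two with continuous coefficients. The coefficient of $\ddot\phi_1$ is $H(t,\phi_2(t))$, where

$$H(t,a)=Dg(\bar y)a-\big(D\hat g(r)Ra\big)R .$$

This is $C^2$ in $t$, because $g,\hat g\in C^3$. By (5) and Lemma 1,

$$Q-\hat Q=\hat L\big(\hat g(r)^{-1}H(t,\phi_2)\phi_1\big). \tag{17}$$

Evaluate (17) at an instant where $\phi_1=\phi_2=0$, $\dot\phi_1=a_1$ and $\dot\phi_2=a$. The left side is $2\Gamma(\bar y,a)a_1-2\hat\Gamma(r,Ra)Ra_1$, and the right side is $2H(t,a)a_1$. Hence

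$$\Gamma(\bar y,a)-\hat\Gamma(r,Ra)R=H(t,a). \tag{18}$$

By shifting and continuity, this holds for all $t$.

Now take $a=\dot{\bar y}$, so that $Ra=\dot r$ by Lemma 3. Abbreviate $\Gamma=\Gamma(\bar y,\dot{\bar y})$ and $\hat\Gamma=\hat\Gamma(r,\dot r)$. Substituting (16) into (18) gives $\Gamma^T=\hat\Gamma^TR$. Differentiating $g(\bar y)=\hat g(r)R$ gives $H(t,\dot{\bar y})=\hat g(r)\dot R$. Thus (18) becomes

$$\hat g(r)\dot R=R^T\hat\Gamma-\hat\Gamma R .$$

This equation is linear in $R$, and the identity matrix is a solution. By (15), $R(t^*)=\hat g(0)^{-1}g(0)$ is the identity, so $R$ is the identity for all $t$. Then $\dot{\bar y}=\dot r$, and (15) gives $\bar y=r$. ∎

**Remark 5.** Some knowledge of scale is needed. The substitution $y\mapsto cy$, $c>0$, preserves the mechanical form, the readings and the switch signals. Theorem 3 shows that the Coriolis forces carry the scale from the home position to the whole trajectory.

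We finally drop the mechanical structure and the switches, and suppose that the state is sampled exactly. Let $m=1$ and $b>1$. Let $\Theta(b)$ consist of the plants with $h(x)=x$, $|x_0|\le b$ and $g\ge1/b$, such that $f$, $g$ and their derivatives up to order $n+1$ are bounded by $b$ and are $b$-Lipschitz. There is no noise, and no stability or non-resonance condition is imposed.

Let $Y$ be the set of limit points of $y_d(t)$ as $t\to\infty$. Let $Y_\tau\subset Y$ be the set of limit points of the sequence $y_d(t_k)$.

**Theorem 4.** *Under Assumption 1, there is $\tau_1>0$, depending only on $n$, $b$ and the bounds on the reference, with the following property. For $0<\tau\le\tau_1$, a deterministic causal controller using the samples $x(t_k)$ can achieve $x-x_d\to0$ for every plant in $\Theta(b)$ if and only if $Y_\tau=Y$. The condition is necessary for every $\tau>0$.*

**Proof.** *Sufficiency.* The class $\Theta(b)$ is compact and satisfies Assumption 5, so Theorem 2 applies. For every limiting pair, (M1) gives $\bar y(t_k)=r(t_k)$ for all integers $k$.

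Choose a smooth $\phi$ with $J\phi(0)=0$ and $\phi(\tau)=1$, and put $q=L\phi=\hat L(R\phi)$. Then (M1) gives $J\phi(\tau)=J(R\phi)(\tau)$, so $R(\tau)=1$. Every point of $Y_\tau$ equals $r(\tau)$ for some limiting pair. Hence $g=\hat g$ on $Y_\tau=Y$.

Let $G(y)=\int_0^yg$. Since $r$ takes its values in $Y$,

$$g(r)\eta=\frac d{dt}\big[G(\bar y)-G(r)\big]. \tag{19}$$

The bracket vanishes at every $t_k$. By Rolle's theorem, $\eta$ has $n$ distinct zeros in $[0,n\tau]$, so each of $\eta,\dots,\eta^{(n-1)}$ has a zero there. In the supremum norm on that interval,

$$\|\eta^{(i)}\|\le(n\tau)^{n-i}\|\eta^{(n)}\|,\qquad i<n .$$

The equation $\hat L\eta=0$ gives $\|\eta^{(n)}\|\le c\sum_{i<n}\|\eta^{(i)}\|$, where $c$ depends only on $b$ and the bounds on the reference. Choose $\tau_1\le\tau_0$ with $c\sum_{i<n}(n\tau_1)^{n-i}<1$. Then $\eta=0$. By (19), $G(\bar y)=G(r)$, and so $\bar y=r$.

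*Necessity.* Suppose that $Y_\tau\neq Y$ and that some controller succeeds on $\Theta(b)$. Apply it to $y^{(n)}=u$ with $x_0=0$. The resulting state is bounded, and the limit points of $y(t_k)$ are those of $y_d(t_k)$.

The set $Y$ is an interval, and $Y_\tau$ is a nonempty proper closed subset. Some nondegenerate subinterval of $Y$ therefore contains only finitely many samples $y(t_k)$, and a smaller one contains none. Let $\beta\not\equiv0$ be smooth and supported inside the smaller interval.

For small $\varepsilon>0$, put $\tilde y=y+\varepsilon\beta(y)$, with inverse $y=\Phi(\tilde y)$. By the chain rule,

$$\Phi'(\tilde y)\tilde y^{(n)}=\tilde f(J\tilde y)+u ,$$

where $\Phi'-1$ and $\tilde f$ tend to zero with all their derivatives, on bounded sets, as $\varepsilon\to0$. The function $\Phi'-1$ is supported in a fixed bounded interval. Multiply $\tilde f$ by a fixed smooth cutoff equal to one on a ball containing $J\tilde y$. For small $\varepsilon$, this defines a plant in $\Theta(b)$ whose response to $u$ is $\tilde y$.

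Since $\beta$ vanishes near every sample, $J\tilde y(t_k)=Jy(t_k)$ for all $k\geq0$. By induction on $k$, the controller gives both plants the same input. But $y$ approaches every point of $Y$ at arbitrarily late times, so $\tilde y-y=\varepsilon\beta(y)$ does not tend to zero. The controller therefore fails on the second plant. ∎

**Corollary 2.** *Under Assumption 1, let $0<\tau\le\tau_1$. For a nonconstant reference with least period $T$, exact tracking on $\Theta(b)$ is possible if and only if $\tau/T$ is irrational. On the subclass with a prescribed gain, or with constant gains, it is possible for every reference.*

**Proof.** If $\tau/T$ is irrational, the sampling phases are dense and $Y_\tau=Y$. Otherwise $Y_\tau$ is finite while $Y$ is not. The condition $Y_\tau=Y$ was used only to extend $g=\hat g$ from $Y_\tau$ to $Y$, and this extension is automatic in the two subclasses. ∎

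**Remark 6.** The obstruction in Theorem 4 thus comes entirely from the unknown state dependence of the gain. Its necessity part also applies to every larger class, including classes with gains $g(x)$ as in [7]. The proofs above do not use the path-dependent Lyapunov function of [7], whose positivity argument requires the gain to be a function of the squared error along the trajectory.

## 5. Conclusion

A network fed by the desired trajectory can be trained to exact tracking without a measurement of the tracking error. Under the stated fading-memory or non-resonance conditions, vanishing probes determine $g(y)\dot y$ through an unknown sensor. With a marked home position, this yields exact state tracking when the gain is known, or when the plant is mechanical with known inertia at home. For scalar plants with unknown gain and exact samples at a short period, exact tracking is possible precisely when the sampled reference fills its limiting range.

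These results establish what is achievable. The training rule searches the whole model class, and memory and network size are not bounded. Efficient training, convergence rates, and gains that depend on derivatives of the output remain open.
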